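\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{Paths Count Rings: A Short Proof that PWL Is at Least as Powerful as CWL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Path Weisfeiler-Lehman (PWL) test refines colors on the simple paths of a graph. Truong and Chin stated that it is at least as powerful as the cellular test CWL($k$-IC), which is handed all induced cycles of size at most $k$. Their argument follows families of paths through the rounds of both tests, and assumes that the families of two graphs can be matched. We give a short proof that uses neither device. It looks only at the stable coloring, and recovers the induced cycles through each edge from one inclusion--exclusion identity. The proof also settles the lifting dimension, which the original statement leaves open. For $k\ge4$, the theorem holds when paths with $k$ edges are included, and is false otherwise.
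\end{abstract}

\section{Introduction}

Message-passing Graph Neural Networks (GNNs) cannot separate graphs that the 1-WL test confuses \citep{xu2019,morris2019}. Topological GNNs get past this barrier by first attaching higher-order members to the graph. The simplicial test SWL attaches cliques \citep{bodnar2021a}, and the cellular test CWL($k$-IC) attaches induced cycles, or rings, of size at most $k$ \citep{bodnar2021b}. Building on the path complexes of \citet{grigoryan2013}, \citet{truong2024} proposed to attach simple paths instead. Their main theorem says that nothing is lost by doing so: the resulting PWL test is at least as powerful as CWL($k$-IC).

Their proof represents a ring by its cyclic-shifting families, the sets of its subpaths of each length. A proposition and three lemmas then compare the colors of these families with the colors of cells, at time-steps offset by the size of the ring. Two of the lemmas are proved under the assumption that complexes with equal color histograms admit a color-preserving bijection between their families. That assumption is not proved, and it carries the real difficulty, since PWL is never told which paths close up into rings. We know of no other proof.

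\paragraph{Main Contributions} We prove the theorem from the definitions. The idea is that a path which spans a ring cannot be extended along its closing edge, while its two faces can. Subtracting the extensions of the path from those of its faces therefore exposes the ring, together with the colors of its edges. The proof works for every lifting dimension at which the theorem is true, as a pair of 2-regular graphs shows. For completeness, we also prove the companion theorem for SWL.

\section{Preliminaries}

\subsection{Path Complex}

All graphs are finite and simple.

\begin{definition}[\citealp{truong2024}]
An \textbf{$m$-path} is a sequence $v_0\dots v_m$ of distinct vertices, with consecutive vertices adjacent, taken up to reversal. Its dimension is $m$. Its \textbf{faces} are the $(m-1)$-paths obtained by deleting one vertex from the sequence. The \textbf{path complex} of dimension $p$ consists of all $m$-paths with $m\le p$.
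\end{definition}

Thus a vertex has no faces. For $m\ge1$, deleting an end vertex always gives a face, and deleting an inner vertex $v_i$ gives one exactly when $v_{i-1}$ and $v_{i+1}$ are adjacent.

\subsection{Complex Lifting Transformations}

We compare the path complex with two other liftings. The \textbf{ring complex} consists of the vertices, the edges, and the rings of size at most $k$. The faces of an edge are its ends, and the faces of a ring are its edges. The \textbf{clique complex} of dimension $p$ consists of the nonempty cliques with at most $p+1$ vertices. The faces of a clique are its nonempty subsets with one vertex fewer.

In each complex, $\B(\sigma)$ is the set of faces of $\sigma$, and $\C(\sigma)=\{\delta:\sigma\in\B(\delta)\}$ is the set of its \textbf{cofaces}.

\subsection{Weisfeiler-Lehman Tests}

For a coloring $c$ of a complex, let $c_\B(\sigma)$ and $c_\C(\sigma)$ be the multi-sets of colors of the faces and of the cofaces of $\sigma$, and let
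\begin{align*}
c_\uparrow(\sigma)&=\ms{(c(\tau),c(\delta)) : \delta\in\C(\sigma),\ \tau\in\B(\delta)\setminus\{\sigma\}},\\
c_\downarrow(\sigma)&=\ms{(c(\tau),c(\delta)) : \delta\in\B(\sigma),\ \tau\in\C(\delta)\setminus\{\sigma\}}.
\end{align*}
To compare two complexes, start from the constant coloring of their disjoint union. Repeatedly replace $c(\sigma)$ by an injective hash of $(c(\sigma),c_\B(\sigma),c_\uparrow(\sigma))$ until the color classes are stable. The test \textbf{distinguishes} the complexes if their color histograms then differ. Hashing $c_\C$ and $c_\downarrow$ as well, or allowing $\tau=\sigma$ above, changes nothing in what follows.

A coloring is \textbf{equitable} if $c(\sigma)$ determines both $c_\B(\sigma)$ and $c_\C(\sigma)$. Such a coloring also determines dimension, by induction from the members without faces. The following standard fact lets us forget about time-steps.

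\begin{lemma}\label{lem:equitable}
The stable coloring is equitable, and every equitable coloring refines it. Hence the test fails to distinguish two complexes if and only if some equitable coloring of their union has the same histogram on both.
\end{lemma}

\section{Path Weisfeiler-Lehman Test}

\subsection{Procedure}

We write PWL$_p$ for the test on path complexes of dimension $p$. On ring complexes it is CWL($k$-IC), and on clique complexes it is SWL. One test is \textbf{at least as powerful} as another if it distinguishes every pair of graphs that the other does.

Fix graphs $G$ and $H$, and let $c$ be the stable PWL$_p$ coloring of their disjoint union. We call a property or a function of paths \textbf{determined} if it depends only on the color of the path. Since $c$ is equitable, the sum of a determined function over all faces, or over all cofaces with a determined property, is again determined.

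\subsection{Theoretical Results}\label{sec:results}

All proofs are in Appendix~\ref{app:proofs}. Cliques are the easy case, because a path that spans a clique can be recognized from its faces. This result is not used later.

\begin{theorem}\label{thm:swl}
PWL$_p$ is at least as powerful as SWL on clique complexes of dimension $p$.
\end{theorem}

Rings have to be recognized from cofaces, and for this we need only the following paths.

\begin{definition}[Straight Path]
A path $\sigma=v_0\dots v_m$ with $m\ge1$ is \textbf{straight} if no $v_{i-1}$ is adjacent to $v_{i+1}$. Its faces are then $\sigma^-=v_0\dots v_{m-1}$ and $\sigma^+=v_1\dots v_m$. For $m\ge3$, its \textbf{core} is $\sigma^\circ=v_1\dots v_{m-1}$, and for a function $g$ on straight paths we put
\[
\Delta g(\sigma)=g(\sigma^-)+g(\sigma^+)-g(\sigma).
\]
\end{definition}

A path is straight exactly when it has two faces, so straightness is determined. If $g$ is determined, so is $\Delta g$. The color of the core need not be determined, but slightly less is true.

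\begin{lemma}\label{lem:core}
If $\sigma$ and $\tau$ are straight paths of dimension at least $3$ with $c_\B(\sigma)=c_\B(\tau)$, then $c_\B(\sigma^\circ)=c_\B(\tau^\circ)$.
\end{lemma}

\begin{definition}[Turn Weights]
Let $f$ be a determined real function on edges. A \textbf{turn} is a $2$-path $uvw$, and its weight is $f(uv)+f(vw)$. For a straight path $\sigma=v_0\dots v_m$, let $W(\sigma)$ be the total weight of its $m-1$ turns $v_{i-1}v_iv_{i+1}$, and let
\[
x(\sigma)=\#\{\tau\in\C(\sigma):\tau\text{ straight}\},\qquad
h(\sigma)=\sum_{\tau\in\C(\sigma)\text{ straight}}\bigl(W(\tau)-W(\sigma)\bigr).
\]
\end{definition}

So $x$ counts the turns by which $\sigma$ can be extended, and $h$ adds up their weights. In particular, $x$ is the function $h$ for $f\equiv\frac12$.

\begin{lemma}\label{lem:weights}
The functions $W$, $x$ and $h$ are determined.
\end{lemma}

\begin{definition}[Clean Path]
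A path $\sigma=v_0\dots v_m$ with $m\ge3$ is \textbf{clean} if it has no chord except possibly $v_0v_m$. A clean path is \textbf{closed} if this chord is present. Its vertices then induce a ring $R(\sigma)$.
\end{definition}

Clean paths are straight. The next lemma is the identity behind the theorem. We write $f(R)$ for the sum of $f$ over the edges of a ring $R$.

\begin{lemma}\label{lem:identity}
Let $\sigma$ be a clean path of dimension less than $p$. Then
\begin{equation}\label{eq:count}
\Delta x(\sigma)=x(\sigma^\circ)+
\begin{cases}2&\text{if $\sigma$ is closed,}\\0&\text{otherwise.}\end{cases}
\end{equation}
If $\sigma$ is closed, then also
\begin{equation}\label{eq:weight}
W(\sigma)+\Delta h(\sigma)=h(\sigma^\circ)+2f(R(\sigma)).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:clean}
Cleanness is determined.
\end{lemma}

The left sides of \eqref{eq:count} and \eqref{eq:weight} are determined, but the terms involving the core may not be. We get around this by fixing a face $\pi$ of $\sigma$. The core of $\sigma$ is one of the two faces of $\pi$, and a ring through $\pi$ produces each of the two possibilities exactly once. This is enough to count rings. Define the \textbf{type} of a ring to be the multi-set of colors of its edges.

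\begin{proposition}\label{prop:rings}
Let $T$ be a type of size $n$, where either $4\le n\le p$, or $n=3$ and $p\ge2$. Then the number of rings of type $T$ through an edge is determined.
\end{proposition}

Coloring each ring by its type now gives an equitable coloring of the ring complex, and the main theorem follows.

\begin{theorem}\label{thm:cwl}
Let $p\ge k\ge 4$, or let $k=3$ and $p\ge2$. Then PWL$_p$ is at least as powerful as CWL($k$-IC) with maximum dimension $2$.
\end{theorem}

This includes PWL with no bound on the dimension. The range of $p$ cannot be enlarged.

\begin{proposition}\label{prop:sharp}
Let $k\ge4$ and $p\le k-1$, or let $k=3$ and $p\le1$. Then CWL($k$-IC) distinguishes the cycle $C_{2k}$ from two disjoint copies of $C_k$, and PWL$_p$ does not.
\end{proposition}

\section{Discussion and Related Works}

\paragraph{Higher-order GNNs} The statements of Theorems~\ref{thm:swl} and~\ref{thm:cwl}, apart from the bounds on $p$, are due to \citet{truong2024}. So is the idea of studying a ring through its subpaths, and the last step in our proof of Proposition~\ref{prop:rings} parallels their double count between consecutive families. In discussing their experiments, they suggest that $p=k-1$ suffices. Proposition~\ref{prop:sharp} shows that for $k\ge4$ one more dimension is needed, and that their matching assumption fails at $p=k-1$. The example is the familiar one for 1-WL, and is in the spirit of the covering criterion of \citet{eitan2025}. Lemma~\ref{lem:equitable} is not new. Its counting argument is the one that \citet{bodnar2021a,bodnar2021b} use to discard co-boundaries, and \citet{baris2026} proves the equivalence with color refinement on the Hasse diagram for general graded posets.

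\paragraph{Path-based Graph Learning} PathNN \citep{michel2023}, \textsc{Path}-WL \citep{graziani2024} and loopy WL \citep{paolino2024} also aggregate over paths, and the latter two are known to count cycles. These methods read a path as a sequence of vertices. Their cycle counts use distance annotations, or paths selected because they close up. PWL has none of this information, so those results do not apply to it.

\paragraph{Limitations} Our results concern stable colorings, and give no bound on the depth that a network needs. Moreover, PWL can count rings without being able to mark the paths that span them. Take the cycle $01\dots7$ with chords $04$ and $26$, and let $p\ge5$. The path $01234$ is closed and $12345$ is not, yet they receive the same color. Indeed, the orbits of paths under the symmetries of the cycle that preserve the pair of chords form an equitable coloring. Each of the two paths has two faces and two cofaces, all running along the cycle. The $3$-paths along the cycle form one orbit, and so do the $5$-paths. Merging the orbits of $01234$ and $12345$ therefore keeps the coloring equitable. This is why Proposition~\ref{prop:rings} is proved by counting over the cofaces of a shorter path.

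\paragraph{Future Works} It would be useful to know how many rounds of PWL$_k$ are needed to reproduce $t$ rounds of CWL($k$-IC).

\section{Conclusion}

The stable PWL color of an edge determines how many rings of each type pass through it, and this is all that CWL($k$-IC) can use. For $k\ge4$, paths with $k$ edges are both sufficient and necessary for PWL to be at least as powerful as CWL($k$-IC).

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof for Lemma \ref{lem:equitable}}

\begin{proof}
A stable color $c(\sigma)$ determines $c_\B(\sigma)$ and $c_\uparrow(\sigma)$. Each coface $\delta$ contributes $|\B(\delta)|-1\ge1$ pairs with second entry $c(\delta)$ to $c_\uparrow(\sigma)$, and this number depends only on $c(\delta)$. Dividing by it recovers $c_\C(\sigma)$.

Conversely, suppose that an equitable coloring $d$ refines the coloring of some round, as it does initially. Then $d(\sigma)$ determines the current colors of $\sigma$, of its faces and of its cofaces. The pairs that a face or coface $\delta$ contributes to the lower or upper multi-set depend only on $d(\sigma)$ and $d(\delta)$. So $d$ refines the coloring of the next round too.
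\end{proof}

\subsection{Proof for Theorem \ref{thm:swl}}

\begin{proof}
Call a path $\sigma$ \emph{full} if its vertex set $K(\sigma)$ is a clique. Vertices and edges are full. For $m\ge2$, an $m$-path is full exactly when it has $m+1$ faces and all of them are full. So fullness is determined.

Let $d^t$ be the coloring of cliques after $t$ rounds of hashing $(d,d_\B,d_\C)$, starting from a constant. The faces of a full $m$-path $\sigma$ correspond bijectively to the faces of $K(\sigma)$. Each coface of $K(\sigma)$ is the vertex set of exactly $m+2$ full cofaces of $\sigma$, or of exactly one if $m=0$. By induction on $t$, the color $d^t(K(\sigma))$ is therefore determined. Every clique with $m+1$ vertices is the vertex set of the same positive number of full paths. So if $c$ has the same histogram on $G$ and $H$, then so does $d^t$. For large $t$ this coloring is equitable, and Lemma~\ref{lem:equitable} applies.
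\end{proof}

\subsection{Proof for Lemma \ref{lem:core}}

\begin{proof}
The paths have the same dimension $m$. Reverse $\tau$ if necessary so that $c(\sigma^-)=c(\tau^-)$ and $c(\sigma^+)=c(\tau^+)$. Let $a_1,a_2,a_3$ be the colors of the three $(m-2)$-subpaths of $\sigma$ in order, and let $b_1,b_2,b_3$ be those of $\tau$. The cores have colors $a_2$ and $b_2$, so we are done if $a_2=b_2$.

Otherwise, the equalities $\ms{a_1,a_2}=\ms{b_1,b_2}$ and $\ms{a_2,a_3}=\ms{b_2,b_3}$ force $a_1=a_3=b_2$ and $b_1=b_3=a_2$. Each face of $\sigma^\circ$ is also a face of the first or the third subpath of $\sigma$, and both of these have the color of $\tau^\circ$. So every color in $c_\B(\sigma^\circ)$ occurs in $c_\B(\tau^\circ)$. The converse holds by symmetry, and two multi-sets of size two with the same underlying set are equal.
\end{proof}

\subsection{Proof for Lemma \ref{lem:weights}}

\begin{proof}
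We show by induction on the dimension $m$ that $W(\sigma)$ depends only on $c_\B(\sigma)$. For $m=1$ it is zero, and for $m=2$ it is the sum of $f$ over the faces. For $m\ge3$,
\[
W(\sigma)=W(\sigma^-)+W(\sigma^+)-W(\sigma^\circ).
\]
By induction, the sum of the first two terms depends only on the colors of the faces. The last term depends only on $c_\B(\sigma^\circ)$, hence only on $c_\B(\sigma)$ by Lemma~\ref{lem:core}. So $W$ is determined, and $x$ and $h$ are obtained by summing over straight cofaces.
\end{proof}

\subsection{Proof for Lemma \ref{lem:identity}}

\begin{proof}
For an ordered edge $(u,v)$, let $\rho(u,v)$ be the total weight of the straight turns $uvw$. The straight cofaces of a straight path arise by adding a straight turn at either end, provided that the new vertex is not already on the path. For a path without chords, the proviso excludes nothing. For a closed path $\sigma=v_0\dots v_m$, it excludes exactly the turns $v_{m-1}v_mv_0$ and $v_1v_0v_m$. Let $\varepsilon$ be the total weight of these two turns if $\sigma$ is closed, and let $\varepsilon=0$ otherwise. Since $\sigma^-$, $\sigma^+$ and $\sigma^\circ$ have no chords,
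\begin{align*}
h(\sigma^-)&=\rho(v_1,v_0)+\rho(v_{m-2},v_{m-1}), &
h(\sigma^+)&=\rho(v_2,v_1)+\rho(v_{m-1},v_m),\\
h(\sigma^\circ)&=\rho(v_2,v_1)+\rho(v_{m-2},v_{m-1}), &
h(\sigma)&=\rho(v_1,v_0)+\rho(v_{m-1},v_m)-\varepsilon.
\end{align*}
Hence $\Delta h(\sigma)=h(\sigma^\circ)+\varepsilon$. For $f\equiv\frac12$ this is \eqref{eq:count}. If $\sigma$ is closed, then $W(\sigma)+\varepsilon$ is the total weight of all turns of $R(\sigma)$. Each edge of the ring lies in two of them, which gives \eqref{eq:weight}.
\end{proof}

\subsection{Proof for Lemma \ref{lem:clean}}

\begin{proof}
We use induction on the dimension. A $3$-path is clean exactly when it is straight. A longer path $\sigma$ is clean exactly when it is straight, both faces are clean, and neither face is closed. The first two conditions are determined, so suppose that they hold. The cores of $\sigma^-$ and $\sigma^+$ are the two faces of $\sigma^\circ$. By \eqref{eq:count}, the third condition therefore says that
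\[
\Delta x(\sigma^-)+\Delta x(\sigma^+)=\sum_{\varphi\in\B(\sigma^\circ)}x(\varphi).
\]
Both sides are determined, the right side by Lemma~\ref{lem:core}.
\end{proof}

\subsection{Proof for Proposition \ref{prop:rings}}

\begin{proof}
Let $n=3$. A triangle is spanned by three $2$-paths, and each has the three edges of the triangle as its faces. So the number of triangles of type $T$ through an edge $e$ is one third of the number of $\tau\in\C(e)$ with $c_\B(\tau)=T$.

Now let $4\le n\le p$. Write $N_T(\theta)$ for the number of rings of type $T$ that contain $\theta$ as a subpath. Number the edge colors $0,1,2,\dots$, and put $f(e)=(n+1)^i$ if $e$ has the $i$-th color. For a ring $R$ of size $n$, the digits of $f(R)$ in base $n+1$ give its type.

We first show that $N_T$ is determined on $(n-2)$-paths. It vanishes on those that are not straight, so let $\pi$ be a straight $(n-2)$-path. A ring of size $n$ through $\pi$ has just one further vertex. Adding this vertex at either end of $\pi$ gives two closed cofaces, whose cores are the two faces of $\pi$. Every closed coface of $\pi$ arises in this way from exactly one ring.

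Let $\xi=\max\{x(\pi^-),x(\pi^+)\}$. The core of any clean coface $\sigma$ of $\pi$ is a face of $\pi$, so $x(\sigma^\circ)\le\xi$. By \eqref{eq:count}, we have $\Delta x(\sigma)=\xi+2$ if and only if $\sigma$ is closed and $x(\sigma^\circ)=\xi$. Then \eqref{eq:weight} gives the identity
\[
\sum_{\substack{\sigma\in\C(\pi)\text{ clean}\\ \Delta x(\sigma)=\xi+2}} z^{W(\sigma)+\Delta h(\sigma)}
=\Biggl(\sum_{\substack{\varphi\in\B(\pi)\\ x(\varphi)=\xi}}z^{h(\varphi)}\Biggr)
\Biggl(\sum_{R}z^{2f(R)}\Biggr)
\]
in $\mathbb{Z}[z]$, where $R$ runs over the rings of size $n$ through $\pi$. By Lemmas~\ref{lem:weights} and~\ref{lem:clean}, the left side and the first factor depend only on $c(\pi)$. The first factor is nonzero, so the second factor also depends only on $c(\pi)$. Its coefficients are the numbers $N_T(\pi)$.

Finally, let $\theta$ be a $j$-path with $1\le j\le n-3$. A ring of size $n$ contains exactly two cofaces of $\theta$ if it contains $\theta$, and none otherwise. Hence
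\[
2N_T(\theta)=\sum_{\tau\in\C(\theta)}N_T(\tau),
\]
and downward induction on $j$ shows that $N_T$ is determined on edges.
\end{proof}

\subsection{Proof for Theorem \ref{thm:cwl}}

\begin{proof}
In the ring complexes of $G$ and $H$, color vertices and edges by $c$, and color each ring by its type. The faces and cofaces of a vertex, and the faces of an edge, are the same as in the path complex. The color of a ring lists the colors of its faces, and a ring has no cofaces. The colors of the cofaces of an edge are determined by Proposition~\ref{prop:rings}. So this coloring is equitable.

Suppose that PWL$_p$ does not distinguish $G$ and $H$. Then they have equally many vertices and edges of each color. They also have equally many rings of each type $T$ of size at most $k$, because that number is the sum over all edges of the determined count in Proposition~\ref{prop:rings}, divided by $|T|$. By Lemma~\ref{lem:equitable}, CWL($k$-IC) does not distinguish them.
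\end{proof}

\subsection{Proof for Proposition \ref{prop:sharp}}

\begin{proof}
For each $m\le p$, both graphs have exactly $2k$ paths of dimension $m$. Each such path has two faces if $m\ge1$, and two cofaces if $m<p$. Coloring paths by dimension is therefore equitable with equal histograms, and PWL$_p$ fails by Lemma~\ref{lem:equitable}. The ring complex of two copies of $C_k$ has members with $k\ge3$ faces, while that of $C_{2k}$ has none. So CWL($k$-IC) distinguishes the graphs after one round.
\end{proof}

\end{document}
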